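\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Shuffle-Once Gradient Descent-Ascent below the Full-Gradient Cost for Nonconvex-Strongly Concave Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite-sum minimax problems are often solved by shuffling the $n$ samples once and then reading them in that order in every epoch. For nonconvex-strongly concave problems with condition number $\kappa$, Jiang, Zhu, So, Cui and Sun proved that a variance-reduced method of this kind reaches $\epsilon$-stationarity with $\cO(n\kappa^2\epsilon^{-2})$ component gradients. We give a method that, under a weaker smoothness assumption, needs only
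\[
\tO\big(n+\min\{\sqrt{nd}\,\kappa,\ n^{3/4}d^{1/4}\sqrt{\kappa},\ n\sqrt{\kappa}\}\,\epsilon^{-2}\big)
\]
component gradients in dimension $d$ after a single shuffle. This is below the cost of accelerated full-gradient methods when $d\ll n$. For polylogarithmic $d$ it equals the best known rate of sampling with replacement, up to logarithms. The guarantee holds for all but a fraction $e^{-k}$ of the orders once $d$ is replaced by $d+k$, and the leading term $\cO(n\sqrt{\kappa}\epsilon^{-2})$ holds for every order. A lower bound for zero-respecting methods shows that the dependence on $k$ is sharp up to logarithms, and that the bound for every order is sharp up to a constant.
\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{inimax} models describe learning and control tasks in which a decision has to withstand an adversary. When the objective is an average over a dataset, they take the form
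\begin{equation}\tag{P}\label{P}
\min_{x\in\R^d}\max_{y\in\R^d} f(x,y):=\frac1n\sum_{i=1}^n f_i(x,y).
\end{equation}
We study the nonconvex-strongly concave (NC-SC) case with condition number $\kappa$. We count the component gradients needed to bring the gradient norm of $\Phi:=\max_y f(\cdot,y)$ below $\epsilon$. Smoothness constants and initial gaps are suppressed in this section.

With full gradients, two-timescale gradient descent-ascent (GDA) costs $\cO(n\kappa^2\epsilon^{-2})$ \cite{lin}. Acceleration lowers this to $\tO(n\sqrt\kappa\epsilon^{-2})$ \cite{linacc,zhang}, and the factor $\sqrt\kappa$ is necessary in high dimension \cite{zhang,li}. Zhang, Xu and So \cite{zxs} recently attained this order, for Moreau-envelope and game stationarity, with a single loop and no multiplicative logarithm. If components can be sampled with replacement, the factor $n$ can be reduced as well. Following SREDA \cite{sreda} and Catalyst \cite{zhang}, Zhou \cite{zhou} showed that the dimension-free complexity of zero-respecting methods under mean-square smoothness is
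\begin{equation}\label{wr}
\widetilde\Theta\big(n+\min\{\sqrt n\,\kappa,\ n^{3/4}\sqrt\kappa\}\,\epsilon^{-2}\big).
\end{equation}

Implementations usually read the data sequentially instead. The order may be given (incremental gradient, IG), drawn at random once (shuffle once, SO), or redrawn in every epoch (random reshuffling, RR). Das et al.\ \cite{das} analyzed these schemes for strongly monotone and two-sided Polyak-\L{}ojasiewicz problems. For NC-SC problems, Cho and Yun \cite{cho} and Tran-Dinh et al.\ \cite{trandinh} obtained rates of order $\epsilon^{-3}$. Jiang et al.\ \cite{jiang} added variance reduction, and their main theorem gives $\cO(n\kappa^2\epsilon^{-2})$ for all three schemes. This matches full-gradient GDA, so it gains nothing from the sum structure. The same factor $n$ appears for variance-reduced shuffling in nonconvex minimization \cite{medyakov}. SO is especially delicate: after the first epoch the iterates depend on the entire permutation, and no fresh randomness arrives. This leads to the following question.

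\textit{Can a method that reuses one permutation forever be cheaper than accelerated full-gradient methods, and approach the rate \eqref{wr}?}

The answer is yes when the dimension is small compared with $n$. Our contributions are these.
\begin{itemize}
\item We design a method that reads the data in one fixed cyclic order and stores $\cO(1)$ vectors. Its iterates are rounded to a fine grid, and its recursive gradient estimator is clipped at a level set by the steps taken so far. We prove that most permutations make this estimator accurate from all relevant starting states simultaneously. Such a permutation can be reused throughout the run.
\item For all but a fraction $\alpha$ of the orders, the method costs
\[
\tO\big(n+\min\{\sqrt{nD}\,\kappa,\ n^{3/4}D^{1/4}\sqrt\kappa\}\,\epsilon^{-2}\big),\qquad D=\min\{n,\ \tO(d+\log(1/\alpha))\}
\]
(Theorem \ref{main}). To our knowledge, this is the first SO guarantee for \eqref{P} of order $\epsilon^{-2}$ whose leading coefficient is sublinear in $n$. The case $D=n$ covers every order and replaces the $\kappa^2$ of \cite{jiang} by $\sqrt\kappa$.
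\item We prove a lower bound of the same form with $\log(1/\alpha)$ in place of $D$ (Theorem \ref{lower}). It determines the optimal leading term for IG, and for SO at high confidence.
\end{itemize}

Several ingredients come from earlier work. The recursive estimator is that of SARAH and SPIDER \cite{sarah,spider}. The moving proximal center and the potential come from smoothed GDA \cite{smoothed,yang}. The momentum step is an accelerated inexact proximal step \cite{ms}, as used for minimax problems in \cite{foam}; dual momentum is combined with a moving center in \cite{zxs}. Keeping one estimator across many centers, between a warm-up and a final refinement, follows \cite{zhou}. The probabilistic argument draws on clipping for heavy-tailed gradients \cite{gorbunov}, on uniform convergence for sampling without replacement \cite{shamir}, and on the description-length approach to data reuse \cite{dwork}.

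We write $z=(x,y)$ and $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. The symbols $\cO$, $\Omega$ and $\Theta$ hide universal constants, and a tilde also hides logarithmic factors.

Section \ref{setup} fixes the setting and Section \ref{algo} describes the method. Section \ref{analysis} proves the upper bound, Section \ref{lowersec} proves the lower bound, and Section \ref{concl} concludes.

\section{Problem Setup and Preliminaries}\label{setup}
We translate the variables so that the initial point is the origin, and put $\Phi^*:=\inf\Phi$.

\begin{assumption}\label{ass}
The functions $f_i$ are differentiable, and:
\begin{itemize}
\item[(i)] $\frac1n\sum_{i}\|\nabla f_i(z)-\nabla f_i(z')\|^2\le L^2\|z-z'\|^2$ for all $z,z'$;
\item[(ii)] $f(x,\cdot)$ is $\mu$-strongly concave for every $x$, with $\kappa:=L/\mu\ge1$;
\item[(iii)] $[\Phi(0)-\Phi^*]+[\Phi(0)-f(0,0)]\le\Delta$.
\end{itemize}
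\end{assumption}

By (i), $\nabla f$ is $L$-Lipschitz. The individual $l$-smoothness assumed in \cite{jiang} implies (i) with $L=\sqrt2\,l$, and the initial potential in their bound is an admissible $\Delta$.

\begin{lemma}[{\cite[Lemma 4.3]{lin}}]\label{phi}
Let $y^*(x)$ maximize $f(x,\cdot)$. Then $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$, and $\nabla\Phi$ is $2\kappa L$-Lipschitz.
\end{lemma}

We also use two classical tail bounds. The first is Freedman's inequality \cite{freedman}. The second is Bernstein's inequality, which holds without replacement by \cite[Theorem 4]{hoeffding}.

\begin{lemma}\label{tail}
Let $D>0$. Each of the following quantities exceeds $\sqrt{2\mathsf vD}+\frac23\mathsf bD$ with probability at most $e^{-D}$:
\begin{itemize}
\item[(i)] the largest partial sum of martingale differences that are bounded by $\mathsf b$ in absolute value and whose conditional variances sum to at most $\mathsf v$;
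\item[(ii)] the sum of $j$ draws without replacement from a population with mean zero, absolute values at most $\mathsf b$, and variance at most $\mathsf v/j$.
\end{itemize}
\end{lemma}

\begin{definition}
A point $x$ is $\epsilon$-stationary if $\|\nabla\Phi(x)\|\le\epsilon$. Given a permutation $\pi$ of $[n]$, a \emph{fixed-order method} visits the indices $\pi_1,\dots,\pi_n,\pi_1,\dots,\pi_n,\dots$ in turn, and may evaluate $\nabla f_i$ only while visiting $i$.
\end{definition}

Thus $\pi$ is arbitrary under IG and uniformly random under SO. Any $n$ consecutive visits yield a full gradient. We assume throughout that $0<\epsilon^2\le L\Delta$.

\section{Shuffle-Once Gradient Descent-Ascent with Clipped Variance Reduction}\label{algo}
Fix $\alpha\in[0,1)$. With universal constants $C_0,C_1,c>0$ chosen in the analysis, set
\begin{equation}\label{D}
\Gamma:=\frac{n\kappa L\Delta}{\epsilon^2},\quad
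D:=\min\Big\{n,\ C_0\Big(d\log\Gamma+\log\frac1\alpha\Big)\Big\},\quad
\delta:=L\sqrt{\frac Dn},\quad
\chi:=\min\Big\{\frac\delta\mu,\sqrt{\frac\delta\mu}\Big\},
\end{equation}
where $D=n$ if $\alpha=0$. We may assume $n\ge D\ge1200$. For $n\ge1200$ this holds once $C_0$ is large. For smaller $n$, we treat $1200$ consecutive cycles as one order of an enlarged sum and take $\alpha=0$, which affects only constants. The other parameters are
\begin{gather*}
N:=\lfloor n/2\rfloor,\quad \bar\delta:=\max\{\delta,\mu\},\quad \ell:=4000L,\quad \sigma:=4000\bar\delta,\quad \theta:=\tfrac12\sqrt{\mu/\sigma},\quad r:=c\,\Gamma^{-3}\sqrt{\Delta/L},\\
m:=\lceil\log_2(24\ell/\sigma)\rceil,\quad T_0:=\lceil\theta^{-1}\log(8\kappa^2)\rceil,\quad T:=\lceil C_1\chi L\Delta/\epsilon^2\rceil .
\end{gather*}
Note that $\sigma\le\ell$ and $\theta\le1/100$. We have not optimized the constants.

The map $\rd$ rounds each coordinate to the nearest multiple of $h:=r/\sqrt d$. It moves a point of $\R^d$ or $\R^{2d}$ by at most $r$. The map $\clip(\cdot,t)$ projects onto the ball of radius $t$ about the origin. The basic routine is a \emph{sweep}: one full gradient followed by $N$ incremental steps.

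\begin{algorithm}[H]
\caption{Sweep from $z^0$, with centers $u^0,\bar y$ and parameters $\nu,\eta,\beta$}\label{sweep}
\begin{algorithmic}[0]
\State $g^0=\nabla f(z^0)$, \ $S_0=0$
\For{$j=0,\dots,N-1$}
\State $x^{j+1}=\rd\big(x^j-\eta[g_x^j+5\ell(x^j-u^j)]\big)$, \quad $y^{j+1}=\rd\big(y^j+\eta[g_y^j-\nu(y^j-\bar y)]\big)$
\State $u^{j+1}=\rd\big(u^j+\beta(x^{j+1}-u^j)\big)$, \quad $S_{j+1}=(S_j^2+\|z^{j+1}-z^j\|^2)^{1/2}$
\State Visit the next index $i$
\State $g^{j+1}=g^j+\clip\big(\nabla f_i(z^{j+1})-\nabla f_i(z^j),\ LS_{j+1}/\sqrt D\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

There are two types of sweep.
\begin{itemize}
\item A \emph{plain sweep} has $\nu=0$, $\bar y=0$, $\eta=1/(250\delta N)$ and $\beta=\eta\mu/240$. It returns $(z^N,u^N)$.
\item A \emph{proximal sweep} has $\nu=\sigma$, $\eta=1/(250\bar\delta N)$ and $\beta=0$. It returns $z^J$, where $J$ minimizes $\|z^{j+1}-z^j\|$ over $0\le j<N$.
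\end{itemize}
Since $N\ge n/3$, both types satisfy $\eta\le3/(250L\sqrt{nD})\le1/(24\ell)$.

A \emph{momentum step} at the center $u$ maps a pair $(z,v)$ to $(z^+,v^+)$ as follows. Put $\bar y=\rd\big((y+\theta v)/(1+\theta)\big)$. Starting from $(x,\bar y)$, run $m$ successive proximal sweeps with centers $u,\bar y$, and call the result $z^+$. Then set
\[
v^+=(1-\theta)v+\theta y^++\tfrac\theta\mu\nabla_yf(z^+).
\]

\begin{algorithm}[H]
\caption{Shuffle-Once GDA with Clipped Variance Reduction}\label{alg}
\begin{algorithmic}[0]
\State \textbf{Warm-up:} set $z=0$, $u=v=0$, and take $T_0$ momentum steps.
\For{$t=1,\dots,T$}
\If{$\delta<\mu$}
\State Update $(z,u)$ by a plain sweep, and record its $N$ pairs $(z^{j+1},u^j)$.
\Else
\State Take a momentum step, record $(z,u)$, and set $u\gets\rd\big(u+\frac\theta{30}(x-u)\big)$.
\EndIf
\EndFor
\State \textbf{Refinement:} draw a recorded pair $(z,u)$ uniformly, set $v=y$, and take $T_0$ momentum steps.
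\State \textbf{Output:} $x_{\rm out}=x$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Algorithm \ref{alg} is a fixed-order method with one or two gradient evaluations per visit. The index of the recorded pair can be drawn in advance, so only that pair has to be stored.
\end{remark}

\section{Convergence Analysis}\label{analysis}
For centers $u,\bar y$ and $\nu\in\{0,\sigma\}$, define
\[
K(z):=f(z)+\tfrac{5\ell}2\|x-u\|^2-\tfrac\nu2\|y-\bar y\|^2,\qquad A:=(A_x,A_y):=(\nabla_xK,-\nabla_yK).
\]
Since $\nabla f$ is $\ell$-Lipschitz, $A$ is $6\ell$-Lipschitz, and $K$ is $4\ell$-strongly convex in $x$ and $(\mu+\nu)$-strongly concave in $y$. Let $x(y)$ minimize $K(\cdot,y)$ and put $\Psi(y):=K(x(y),y)$. Our basic potential is
\[
E(z):=[K(z)-\Psi(y)]+[\max\Psi-\Psi(y)]\ge0 .
\]
When $\nu=0$ we write $K_u,A_u,\Psi_u,E_u$, and denote the saddle point by $z_u=(x_u,y_u)$. The saddle value is the Moreau envelope
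\[
P(u):=\max\Psi_u=\min_x\{\Phi(x)+\tfrac{5\ell}2\|x-u\|^2\}.
\]
In particular, $\Phi^*\le P(u)\le\Phi(u)$ and $\nabla\Phi(x_u)=5\ell(u-x_u)$.

We first prove descent inequalities that allow arbitrary gradient errors. We then bound the errors produced by a reused permutation, and finally combine the two.

\subsection{Basic Descent Properties}
\begin{lemma}\label{geom}
Let $\hat z$ be the saddle point of $K$. For all $z,z'$,
\begin{gather}
E(z')\ge E(z)+\langle A_y(z),y'-y\rangle+\frac{\mu+\nu}2\|y'-y\|^2+\ell\|x'-x\|^2-\frac{\|A_x(z)\|^2}{4\ell},\label{cvx}\\
\ell\|x-\hat x\|^2+\frac\mu2\|y-\hat y\|^2\le E(z)\le\frac{\|A(z)\|^2}{2(\mu+\nu)}.\label{pl}
\end{gather}
If $G=A(z)+e$ and $0<\eta\le1/(24\ell)$, then
\begin{equation}\label{desc}
E(z-\eta G)\le E(z)-\tfrac\eta2\|G\|^2+\tfrac92\eta\|e\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Strong convexity in $x$ gives
\begin{align*}
E(z')-\max\Psi+K(x,y')&=[K(x',y')-\Psi(y')]+[K(x,y')-\Psi(y')]\\
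&\ge2\ell\|x'-x(y')\|^2+2\ell\|x-x(y')\|^2\ge\ell\|x'-x\|^2,\\
E(z)-\max\Psi+K(z)&=2[K(z)-\Psi(y)]\le\|A_x(z)\|^2/(4\ell).
\end{align*}
Subtracting, and bounding $K(z)-K(x,y')$ from below by strong concavity, proves \eqref{cvx}. Both $E$ and $A$ vanish at $\hat z$, so the choices $z=\hat z$ and $z'=\hat z$ in \eqref{cvx} give the two sides of \eqref{pl}. For the right side we use $\mu+\nu\le2\ell$.

The map $x(\cdot)$ is $\frac14$-Lipschitz and $\nabla\Psi(y)=\nabla_yK(x(y),y)$. Hence
\[
\nabla E(z)=\nabla f(z)+\big(5\ell(x-u),\ \nu(y-\bar y)-2\nabla_yf(x(y),y)\big)
\]
is $6\ell$-Lipschitz. Moreover, $\nabla E(z)=A(z)+(0,\zeta)$ with $\|\zeta\|\le2\ell\|x-x(y)\|\le\frac12\|A_x(z)\|$. Therefore
\[
\langle\nabla E(z),G\rangle\ge\|G\|^2-\|e\|\|G\|-\tfrac12(\|G_x\|+\|e\|)\|G_y\|
\ge\tfrac34\|G\|^2-\tfrac32\|e\|\|G\|\ge\tfrac58\|G\|^2-\tfrac92\|e\|^2 .
\]
The descent lemma and $3\ell\eta^2\le\eta/8$ now give \eqref{desc}.
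\end{proof}

The next lemma accounts for a move of the center.

\begin{lemma}\label{center}
Fix $z$ and $v$. Let $W_u$ denote either $E_u(z)$ or $E_u(z)+\frac\mu2\|v-y_u\|^2$, and put
\[
V_u:=P(u)-\Phi^*+W_u,\qquad Q_u:=\ell\|u-x_u\|^2+W_u .
\]
If $0<\beta\le1/12$ and $u^+=\rd(u+\beta(x-u))$, then
\[
V_{u^+}\le V_u-\beta Q_u+30\beta W_u+30\ell r^2/\beta .
\]
\end{lemma}
\begin{proof}
Let $w=u^+-u$. Then
\begin{align*}
K_{u^+}(z)&=K_u(z)+5\ell\langle u-x,w\rangle+\tfrac{5\ell}2\|w\|^2,\\
P(u^+)&\le P(u)+5\ell\langle u-x_u,w\rangle+\tfrac{5\ell}2\|w\|^2,\\
\Psi_{u^+}(y)&\ge\Psi_u(y)+5\ell\langle u-x(y),w\rangle+\tfrac{5\ell}2\|w\|^2-\tfrac{25\ell}8\|w\|^2 .
\end{align*}
The second line uses $x_u$ as a trial point. The third follows from the first and from $K_u(\cdot,y)\ge\Psi_u(y)+2\ell\|\cdot-x(y)\|^2$, where $x(y)$ refers to the center $u$. Since $P(u)\ge K_u(x_u,y)$, we also have
\[
E_u(z)\ge2\ell\|x-x(y)\|^2+2\ell\|x_u-x(y)\|^2\ge\ell\|2x(y)-x-x_u\|^2 .
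\]
Consequently,
\[
E_{u^+}(z)\le E_u(z)+5\ell\langle2x(y)-x-x_u,w\rangle+\tfrac{25\ell}4\|w\|^2\le\big(\sqrt{E_u(z)}+\tfrac52\sqrt\ell\,\|w\|\big)^2 .
\]
Next, $A_u(z_{u^+})-A_u(z_u)=(5\ell w,0)$. Strong monotonicity gives
\[
4\ell\|x_{u^+}-x_u\|^2+\mu\|y_{u^+}-y_u\|^2\le5\ell\langle w,x_{u^+}-x_u\rangle,
\]
so $\mu\|y_{u^+}-y_u\|^2\le\frac{25}{16}\ell\|w\|^2$. By the triangle inequality in $\R^2$, both choices of $W$ satisfy $\sqrt{W_{u^+}}\le\sqrt{W_u}+3\sqrt\ell\,\|w\|$.

Write $w=\beta(x'-u)$ with $\|x'-x\|\le r/\beta$. Put $a=\sqrt\ell\,\|x'-u\|$ and $b=(W_u+\ell r^2/\beta^2)^{1/2}$. By \eqref{pl}, $\ell\|x'-x_u\|^2\le2b^2$, and hence $Q_u\le2a^2+5b^2$. The bounds on $P(u^+)$ and $W_{u^+}$ yield
\[
V_{u^+}-V_u\le-5\beta a^2+(5\sqrt2+6)\beta ab+\tfrac{23}2\beta^2a^2\le-2\beta a^2+25\beta b^2\le-\beta Q_u+30\beta b^2 .\qedhere
\]
\end{proof}

\subsection{Controlling Bias under a Reused Permutation}
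The state from which a sweep starts depends on all of $\pi$, so we cannot condition on it. We instead control the sweeps from all possible states at once. Let $\mathcal B$ be the set of grid points in $[-R,R]^{2d}$, where $R:=C_2\Gamma^3\sqrt{\Delta/L}$ and $C_2$ is a universal constant.

Call $\pi$ \emph{good} if
\begin{equation}\label{err}
\|g^j-\nabla f(z^j)\|\le14L\sqrt D\,S_j
\end{equation}
holds for both types of sweep, every starting position in the cycle, all data $z^0,(u^0,\bar y)\in\mathcal B$, and every $j$ with $z^0,\dots,z^j\in\mathcal B$.

\begin{lemma}\label{good}
If $D=n$, every order is good. If $C_0$ is large enough in terms of $c$ and $C_2$, then in all cases at most a fraction $\alpha$ of the orders are not good.
\end{lemma}
\begin{proof}
If $D=n$, then $\|g^j-g^0\|\le jLS_j/\sqrt n$ by clipping, and $\|\nabla f(z^j)-g^0\|\le L\sqrt j\,S_j$ by smoothness. This gives \eqref{err}.

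Now let $D<n$, so that $d\le n\le\Gamma$, and let $\pi$ be uniform. Then $R/h=\cO(\Gamma^7)$, and $|\mathcal B|\le\Gamma^{\cO(d)}$. While a sweep stays in $\mathcal B$, the number $S_j^2/h^2$ is an integer of size $\Gamma^{\cO(1)}$. So $S_j$ lies in a fixed set $\mathcal S$ of cardinality $\Gamma^{\cO(1)}$. Let $\mathcal U$ be a $\frac12$-net of the unit sphere of $\R^{2d}$ with $|\mathcal U|\le5^{2d}$. Every vector $w$ satisfies $\|w\|\le2\max_{a\in\mathcal U}\langle a,w\rangle$.

Fix a starting position. The indices $i_1,\dots,i_N$ of the incremental steps form a uniform sample without replacement. For a triple $t=(z,z',S)\in\mathcal B^2\times\mathcal S$, define
\[
X_i(t):=\clip\big(\nabla f_i(z)-\nabla f_i(z'),\,LS/\sqrt D\big),\qquad\bar X(t):=\frac1n\sum_{i=1}^nX_i(t).
\]
These vectors have norm at most $LS/\sqrt D$, and their mean square is at most $L^2\|z-z'\|^2$. We impose two families of events.

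\emph{Prefix sums.} For each $t$, $j\le N$ and $a\in\mathcal U$, apply Lemma \ref{tail}(ii) to $\langle a,X_i(t)-\bar X(t)\rangle$ with $\mathsf b=2LS/\sqrt D$ and $\mathsf v=\frac n2L^2\|z-z'\|^2$. Outside the exceptional events,
\begin{equation}\label{prefix}
\Big\|\sum_{k\le j}\big(X_{i_k}(t)-\bar X(t)\big)\Big\|\le2L\sqrt{nD}\,\|z-z'\|+\tfrac83L\sqrt D\,S\qquad\text{for all }t,j .
\end{equation}

\emph{Martingales.} Fix a type of sweep and deterministic data $z^0,(u^0,\bar y)\in\mathcal B$. The triple $t_k:=(z^k,z^{k-1},S_k)$ and the step length $s_k:=\|z^k-z^{k-1}\|$ are functions of $i_1,\dots,i_{k-1}$. Let $Y_k$ be the average of $X_i(t_k)$ over $i\notin\{i_1,\dots,i_{k-1}\}$. Then $X_{i_k}(t_k)-Y_k$ is a martingale difference. At least $n/2$ indices remain, so its conditional second moment is at most $2L^2s_k^2$.

For $S\in\mathcal S$, stop just before the first $k$ with $S_k>S$ or $z^k\notin\mathcal B$. This rule is predictable. For each $a\in\mathcal U$, apply Lemma \ref{tail}(i) to the stopped martingale in direction $a$, with $\mathsf b=2LS/\sqrt D$ and $\mathsf v=2L^2S^2$. Outside the exceptional events, the choice $S=S_j$ gives
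\begin{equation}\label{mart}
\Big\|\sum_{k\le j}\big(X_{i_k}(t_k)-Y_k\big)\Big\|\le\tfrac{20}3L\sqrt D\,S_j\qquad\text{whenever }z^0,\dots,z^j\in\mathcal B .
\end{equation}

Over all starting positions and data, there are $\Gamma^{\cO(d)}$ exceptional events, each of probability at most $e^{-D}$. For large $C_0$ their union has probability at most $\alpha$.

It remains to deduce \eqref{err} for an order outside this union. Since \eqref{prefix} holds for every triple, it holds for $t_k$, and so
\[
\|Y_k-\bar X(t_k)\|=\frac{\big\|\sum_{p<k}(X_{i_p}(t_k)-\bar X(t_k))\big\|}{n-k+1}\le4L\sqrt{\frac Dn}\,s_k+\frac{16L\sqrt D}{3n}S_k .
\]
By Cauchy-Schwarz and $j\le n/2$, the sum of these terms over $k\le j$ is at most $6L\sqrt D\,S_j$. Finally, $\|w-\clip(w,\lambda)\|\le\|w\|^2/(4\lambda)$ for $\lambda>0$. Hence
\[
\|\bar X(t_k)-\nabla f(z^k)+\nabla f(z^{k-1})\|\le\frac{L\sqrt D\,s_k^2}{4S_k}\le\tfrac12L\sqrt D\,(S_k-S_{k-1}),
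\]
where the left side is zero if $S_k=0$. These terms sum to at most $\frac12L\sqrt D\,S_j$. Adding the two sums to \eqref{mart} proves \eqref{err}.
\end{proof}

\subsection{Main Convergence Theorem}
We now turn \eqref{err} into recurrences for the potentials. For a given sweep, put
\[
G_j:=\frac{z^j-z^{j+1}}\eta,\quad e_j:=G_j-A(z^j),\quad\bar G^2:=\frac1N\sum_{j<N}\|G_j\|^2,\quad\tau:=N\eta,\quad\xi:=\frac r\eta,
\]
where $A$ is taken at the center $u^j$. Every iterate of the sweep is within $\tau\bar G$ of $z^0$. We have $S_j\le\eta\sqrt N\,\bar G$ and $14L\sqrt{DN}\,\eta\le14\sqrt3/250<1/10$. So \eqref{err} implies
\begin{equation}\label{rel}
\|e_j\|\le\tfrac1{10}\bar G+\xi,\qquad\|e_j\|^2\le\tfrac1{50}\bar G^2+2\xi^2 .
\end{equation}
Rounding contributes only terms of order
\[
\varrho:=\Gamma^2Lr^2=c^2\Delta/\Gamma^4 .
\]
Indeed, each of $\tau\xi^2$, $\sigma r^2$, $\ell r^2/\theta$ and, in a plain sweep, $N\ell r^2/\beta$ is $\cO(n^2\kappa Lr^2)=\cO(\varrho)$.

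\begin{lemma}\label{rec}
Suppose that \eqref{err} holds at every step of the sweeps considered.
\begin{itemize}
\item[(i)] In a plain sweep take $W_u=E_u$. Let $V_j$ be the value of $V$ at $(z^j,u^j)$, and $Q_j$ the value of $Q$ at $(z^{j+1},u^j)$. Then
\[
V_N\le V_0-\beta\sum_{j<N}Q_j-\tfrac\tau8\bar G^2+\cO(\varrho),\qquad E_{u^j}(z^{j+1})=\cO(V_0+\varrho).
\]
\item[(ii)] In a momentum step, let $W$ and $W^+$ be the values of $E_u(z)+\frac\mu2\|v-y_u\|^2$ before and after the step. Then
\[
W^+\le(1-\theta)W+\cO(\varrho).
\]
The move from $y$ to $\bar y$, and the displacement within each of the $m$ sweeps, are $\cO\big(\kappa\sqrt{W/\mu}+(n+\kappa)r\big)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We have $\|A_{u^j}(z^{j+1})\|\le\frac54\|G_j\|+\|e_j\|$. So \eqref{pl} gives $30\beta E_{u^j}(z^{j+1})\le\frac\eta4(\|G_j\|^2+\|e_j\|^2)$. Applying \eqref{desc} and then Lemma \ref{center},
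\[
V_{j+1}\le V_j-\beta Q_j-\tfrac\eta4\|G_j\|^2+5\eta\|e_j\|^2+30\ell r^2/\beta .
\]
Summing and using \eqref{rel} proves the first claim. In particular $\tau\bar G^2=\cO(V_0+\varrho)$. The partial sums and \eqref{desc} give $E_{u^j}(z^{j+1})\le V_0+5\eta\sum_k\|e_k\|^2+\cO(\varrho)$, and the second claim follows from \eqref{rel}.

(ii) Consider one proximal sweep, for which $\sigma\tau=16$. Summing \eqref{desc} and using \eqref{rel} and \eqref{pl},
\[
0.41\,\tau\bar G^2\le E(z^0)+9\tau\xi^2\le\frac{\|A(z^0)\|^2}{2\sigma}+9\tau\xi^2 .
\]
Since $\|G_J\|\le\bar G$, it follows that
\begin{equation}\label{half}
\bar G\le0.3\|A(z^0)\|+5\xi,\qquad\|A(z^J)\|\le1.1\bar G+\xi\le\tfrac12\|A(z^0)\|+8\xi .
\end{equation}
Let $\bar z=(x,\bar y)$. After $m$ sweeps,
\[
\|A(z^+)\|\le2^{-m}\|A(\bar z)\|+16\xi\le2^{-m}\big(\|A(z^+)\|+6\ell\|z^+-\bar z\|\big)+16\xi .
\]
By the choice of $m$,
\begin{equation}\label{crit}
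\|A(z^+)\|\le\tfrac\sigma2\|z^+-\bar z\|+32\xi .
\end{equation}

Write $A_u(z^+)=(a,q)$. Then $A(z^+)=(a,b)$ with $b=q+\sigma(y^+-\bar y)$. Apply \eqref{cvx} to $E_u$ at the base point $z^+$, with $z'=z$ and $z'=z_u$, and combine with weights $1-\theta$ and $\theta$:
\[
E_u(z^+)\le(1-\theta)E_u(z)+\langle q,y^+-(1-\theta)y-\theta y_u\rangle-\tfrac{\theta\mu}2\|y^+-y_u\|^2-(1-\theta)\ell\|x^+-x\|^2+\tfrac{\|a\|^2}{4\ell}.
\]
With $\bar v=(1-\theta)v+\theta y^+$ we have $v^+=\bar v-\theta q/\mu$. Convexity of the squared norm gives
\[
\tfrac\mu2\|v^+-y_u\|^2\le(1-\theta)\tfrac\mu2\|v-y_u\|^2+\tfrac{\theta\mu}2\|y^+-y_u\|^2-\theta\langle q,\bar v-y_u\rangle+\tfrac{\|q\|^2}{8\sigma}.
\]
The two inner products add up to $(1-\theta^2)\langle q,y^+-\check y\rangle$, where $\check y=(y+\theta v)/(1+\theta)$. As $\|\bar y-\check y\|\le r$,
\[
\langle q,y^+-\check y\rangle\le\frac{\|b\|^2-\|q\|^2}{2\sigma}-\frac\sigma2\|y^+-\bar y\|^2+\frac{\|q\|^2}{4\sigma}+\sigma r^2 .
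\]
The total coefficient of $\|q\|^2$ is negative, and $\sigma\le\ell$. Hence
\[
W^+\le(1-\theta)W+\frac{\|A(z^+)\|^2}{2\sigma}-\frac\sigma4\|z^+-\bar z\|^2+\sigma r^2\le(1-\theta)W+64\tau\xi^2+\sigma r^2,
\]
where the last step uses \eqref{crit}. This is the claimed contraction.

By \eqref{pl}, both $z$ and $\bar z$ are within $\sqrt{2W/\mu}+r$ of $z_u$. This bounds $\|\bar y-y\|$, and gives $\|A(\bar z)\|=\|A_u(\bar z)\|\le6\ell(\sqrt{2W/\mu}+r)$. By \eqref{half}, each of the $m$ sweeps has $\tau\bar G=\cO(\|A(\bar z)\|/\sigma+Nr)$. Since $\ell/\sigma\le\kappa$, the displacement bound follows.
\end{proof}

\begin{theorem}\label{main}
There are universal constants $C_0,C_1,c$ with the following property. Suppose that Assumption \ref{ass} holds, let $\alpha\in[0,1)$, and define $D$ and $\chi$ by \eqref{D}. For all but at most a fraction $\alpha$ of the orders $\pi$, Algorithm \ref{alg} satisfies
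\[
\mathbb E\|\nabla\Phi(x_{\rm out})\|^2\le\epsilon^2,
\]
where the expectation is only over the choice of the recorded pair. The number of visits and of component gradients is
\begin{equation}\label{cost}
\cO\Big(\Big[\min\big\{\sqrt{nD}\,\kappa,\ n^{3/4}D^{1/4}\sqrt\kappa\big\}\frac{L\Delta}{\epsilon^2}+n(1+\chi)\log(2\kappa)\Big]\log\big(2\min\{\kappa,\sqrt{n/D}\}\big)\Big).
\end{equation}
\end{theorem}
\begin{proof}
The algorithm performs at most $m(T+2T_0)$ sweeps. Each costs $\cO(n)$, as does each update of $v$. We have $n\chi=\min\{\sqrt{nD}\kappa,n^{3/4}D^{1/4}\sqrt\kappa\}$, $1/\theta=\cO(1+\chi)$ and $\ell/\sigma=\min\{\kappa,\sqrt{n/D}\}$. This gives \eqref{cost}. Since $\chi\le\sqrt\kappa$, the number of sweeps is also $\cO(\Gamma)$.

We choose the constants in the order $C_1,c,C_2,C_0$. The estimates below hold for every $D\in[1200,n]$, so they do not depend on $C_0$.

Fix a good order. Consider a modified run that replaces every $g^j$ by $\nabla f(z^j)$ from the first time that an iterate or a pair of centers lies outside $\mathcal B$. This run satisfies \eqref{err} throughout, so Lemma \ref{rec} applies to it. We analyze it first, and then show that it is the true run.

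\emph{Warm-up.} Lemma \ref{phi} gives $\|\nabla\Phi(0)\|^2\le4\kappa L[\Phi(0)-\Phi^*]$. Strong concavity gives $\|y^*(0)\|^2\le\frac2\mu[\Phi(0)-f(0,0)]$. Hence
\[
\|\nabla f(0)\|^2\le2\|\nabla\Phi(0)\|^2+2L^2\|y^*(0)\|^2\le8\kappa L\Delta .
\]
By \eqref{pl}, $W\le2E_u(z)$ whenever $v=y$. So initially $W\le\|\nabla f(0)\|^2/\mu\le8\kappa^2\Delta$. After $T_0$ momentum steps, $W\le\Delta+\cO(\sqrt\kappa\varrho)$. Since $P(0)\le\Phi(0)$, the main loop starts with $V\le3\Delta$ if $c$ is small.

\emph{Main loop.} If $\delta<\mu$, we use Lemma \ref{rec}(i). Otherwise we combine Lemma \ref{rec}(ii) with Lemma \ref{center} for $\beta=\theta/30$, and use $(1+\theta)(1-\theta)\le1$. In both cases, one iteration gives
\[
V_{\rm new}\le V_{\rm old}-\beta\textstyle\sum Q+\cO(\varrho),
\]
where the sum is over the pairs recorded in that iteration. For small $c$, the $T=\cO(\Gamma)$ error terms add up to at most $\Delta$. So $V\le4\Delta$ after every iteration, and $\beta\sum Q\le4\Delta$ when summed over all recorded pairs. There are $NT$ such pairs in the first case and $T$ in the second. In either case, the drawn pair satisfies
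\[
\mathbb E\,Q=\cO(\chi\Delta/T)=\cO\big(\epsilon^2/(C_1L)\big).
\]
Lemma \ref{rec} also shows that every recorded pair has $E_u(z)=\cO(\Delta)$.

\emph{Refinement.} This phase starts with $W\le2E_u(z)\le2Q$, so it ends with $W\le Q/(4\kappa^2)+\cO(\sqrt\kappa\varrho)$. Lemma \ref{phi} and \eqref{pl} give
\[
\|\nabla\Phi(x_{\rm out})\|^2\le2\|\nabla\Phi(x_u)\|^2+8\kappa^2L^2\|x_{\rm out}-x_u\|^2\le52\ell Q+\cO(\kappa^{5/2}L\varrho).
\]
The last term is $\cO(c^2\epsilon^2)$. The expectation is therefore at most $\epsilon^2$ when $C_1$ is large and $c$ is small.

\emph{The two runs coincide.} Every plain sweep starts with $V=\cO(\Delta)$. By Lemma \ref{rec}(i), its displacement is at most $\tau\bar G=\cO(\sqrt{\tau\Delta})$, where $\tau\le\sqrt n/L$. Every momentum step starts with $W=\cO(\Delta)$. By Lemma \ref{rec}(ii), each sweep of either type and each move from $y$ to $\bar y$ thus has displacement $\cO(\Gamma^{3/2}\sqrt{\Delta/L})$. There are $\cO(\Gamma)$ of them, so all iterates lie in $\mathcal B$ when $C_2$ is large.

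Each $\bar y$ is the dual part of an iterate. Each new $u$ is a rounded convex combination of two grid points of $[-R,R]^d$, and so stays in that box. The modification is therefore never triggered. Choosing $C_0$ by Lemma \ref{good} completes the proof.
\end{proof}

Taking $\alpha=1/\Gamma$ and $\alpha=0$ gives the two statements below.

\begin{corollary}\label{cor}
Under SO, with probability at least $1-1/\Gamma$ over the shuffle, the guarantee of Theorem \ref{main} holds with
\[
\tO\Big(n+\min\{\sqrt{nd}\,\kappa,\ n^{3/4}d^{1/4}\sqrt\kappa,\ n\sqrt\kappa\}\,\frac{L\Delta}{\epsilon^2}\Big)
\]
component gradients. Under IG, it holds for every order and every dimension with $\cO\big(n\sqrt\kappa\,(L\Delta\epsilon^{-2}+\log(2\kappa))\big)$ component gradients.
\end{corollary}

\begin{remark}
For $d\le n$, and up to logarithms, the leading SO term is smaller than that of \cite{jiang} by a factor of at least $\kappa^{3/2}(n/d)^{1/4}$. It is smaller than that of accelerated full-gradient methods by a factor of at least $(n/d)^{1/4}$. It exceeds the leading term of \eqref{wr} by a factor of at most $\sqrt d$. Unlike the theorem of \cite{jiang}, ours bounds the gradient at a refined output and not its average over the iterates.
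\end{remark}

\begin{remark}
RR is covered as well. Start every full gradient and every run of incremental steps at the beginning of a new permutation. The proof needs only that each of these $\cO(\Gamma)$ permutations is good. Replacing $\alpha$ by a constant multiple of $\alpha/\Gamma$ ensures this with probability $1-\alpha$, and changes $D$ by a constant factor.
\end{remark}

\section{A Lower Bound for Fixed-Order Methods}\label{lowersec}
A method is \emph{zero-respecting} if each query, and the output, is supported on coordinates in which some earlier gradient was nonzero. This is the class used for \eqref{wr}. It contains Algorithm \ref{alg}, since rounding and clipping keep zero coordinates at zero. We allow arbitrary randomization and any finite number of queries per visit.

The construction joins primal coordinates by dual paths, as in \cite{zhang,li,zhou}. It splits the edges of these paths by parity, as in \cite{arjevani}.

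\begin{theorem}\label{lower}
There is a universal $c'>0$ with the following property. Let $\kappa\ge4$, let $1\le k\le n/2$ be an integer, and put $\chi_k:=\min\{\kappa\sqrt{k/n},\ \sqrt\kappa\,(k/n)^{1/4}\}$. Suppose that $\epsilon^2\le c'\min\{1,\chi_k\}L\Delta$ and $d\ge\chi_kL\Delta/\epsilon^2$. Then there is an instance satisfying Assumption \ref{ass} such that, for at least a fraction $4^{-k}$ of the orders, every zero-respecting fixed-order method needs
\[
\Omega\Big(\min\{\sqrt{nk}\,\kappa,\ n^{3/4}k^{1/4}\sqrt\kappa\}\,\frac{L\Delta}{\epsilon^2}\Big)
\]
visits before it can output a point with $\|\nabla\Phi(x)\|<2\epsilon$. For $k=\lfloor n/2\rfloor$, each $\nabla f_i$ is moreover $L$-Lipschitz.
\end{theorem}
\begin{proof}
\emph{The dual path.} Put $\gamma=\frac L{16}\sqrt{k/n}$. Let $\rho\in(0,1)$ solve $\mu\rho/(1-\rho)^2=\gamma$, and set $b=\gamma/\rho$ and $s=\lfloor1/(1-\rho)\rfloor\ge1$. Let $B$ be the tridiagonal matrix, indexed by $0,\dots,s$, with diagonal $b(1,1+\rho^2,\dots,1+\rho^2,1)$ and off-diagonal entries $-\gamma$. Direct multiplication and Gershgorin's theorem give
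\[
(B^{-1})_{ij}=\frac{\rho^{|i-j|}}{b(1-\rho^2)},\qquad\mu I\preceq B\preceq(\mu+4\gamma)I\preceq\tfrac L2I .
\]
Define
\[
\omega:=\sqrt{\tfrac L8b(1-\rho^2)}\le\tfrac L4,\qquad\Lambda:=\tfrac L8\rho^s,\qquad a:=\frac{4\epsilon}\Lambda,\qquad M:=\Big\lfloor\frac{\Lambda\Delta}{64\epsilon^2}\Big\rfloor .
\]
The number $p=\rho/(1-\rho)$ solves $p(1+p)=\gamma/\mu$. So $p\le\chi_k$, $p=\Theta(\chi_k)$ and $\rho=\Theta(\min\{1,\chi_k\})$. Since $s-1\le p$ and $\log(1/\rho)\le1/p$, we have $\rho/e\le\rho^s\le\rho$, and therefore $p/(2e)\le s\rho^s\le p$. For small $c'$ it follows that
\[
M\ge4,\qquad sM=\Theta(\chi_kL\Delta/\epsilon^2),\qquad2sM\le d .
\]

\emph{The objective.} For $x\in\R^{M+1}$ and $y_1,\dots,y_M\in\R^{s+1}$, let
\[
f=-\Lambda ax_1+\frac{3\Lambda}2\sum_{t=1}^{M+1}\dist(x_t,[0,a])^2+\sum_{t=1}^M\Big[\omega(x_ty_{t,0}-x_{t+1}y_{t,s})-\tfrac12y_t^\top By_t-\tfrac L{16}(x_t^2+x_{t+1}^2)\Big].
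\]
Pad to dimension $d$ with unused primal coordinates, and with dual coordinates that enter only through $-\frac\mu2(\cdot)^2$. Then $f$ is $\mu$-strongly concave in $y$. The terms in $x$ alone and the terms in $y$ alone are $\frac L2$-smooth, and the bilinear coupling has norm at most $\sqrt2\,\omega$. So $\nabla f$ is $0.86L$-Lipschitz. With the convention $x_0:=a$, the formula for $B^{-1}$ gives
\[
\Phi(x)=\Lambda\sum_{t=1}^{M+1}\Big[\tfrac32\dist(x_t,[0,a])^2-x_{t-1}x_t\Big].
\]
We have $\sum_tx_{t-1}x_t\le\frac{a^2}2+\sum_{t\ge1}x_t^2$, and $\frac32\dist(w,[0,a])^2-w^2\ge-3a^2$ for all real $w$. Hence $\Phi\ge-4M\Lambda a^2\ge-\Delta$. As $\Phi(0)=f(0,0)=0$, Assumption \ref{ass}(iii) holds.

Suppose that $x_{M+1}=0$, and let $w=-\min_tx_t\ge0$. If $w>0$, then $\partial_t\Phi\le-\Lambda w$ at a minimizing index $t$. At the first index with $x_t<a$, we have $\partial_t\Phi\le-\Lambda(a-w)$. Thus
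\begin{equation}\label{barrier}
x_{M+1}=0\quad\Longrightarrow\quad\|\nabla\Phi(x)\|\ge\Lambda a/2=2\epsilon .
\end{equation}

\emph{The components.} Arrange the coordinates in the chain $x_1,y_{1,0},\dots,y_{1,s},x_2,\dots,x_{M+1}$. Call the $sM$ terms $\gamma y_{t,j-1}y_{t,j}$ of $f$ \emph{links}, and number them along the chain. Let $\psi_1$ be the sum of the odd links and $\psi_2$ the sum of the even links. Links of equal parity share no variable, so both gradients are $\gamma$-Lipschitz. Choose disjoint sets $I_1,I_2\subset[n]$ of size $k$, and put
\[
f_i:=f-\psi_1-\psi_2+\frac nk\big(\mathbf 1_{i\in I_1}\psi_1+\mathbf 1_{i\in I_2}\psi_2\big).
\]
These functions average to $f$. Splitting the mean square into the squared mean and the variance,
\[
\frac1n\sum_i\|\nabla f_i(z)-\nabla f_i(z')\|^2\le\Big((0.86L)^2+\frac{2n}k\gamma^2\Big)\|z-z'\|^2\le L^2\|z-z'\|^2 .
\]
If $k=\lfloor n/2\rfloor$, then $n/k\le3$, and each $\nabla f_i$ has Lipschitz constant at most $0.86L+3\gamma\le L$.

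\emph{Slow orders.} A fraction $\binom{2k}k^{-1}\ge4^{-k}$ of the orders place all of $I_1$ before all of $I_2$. Fix such an order. Apart from $-\Lambda ax_1$, every term of $f_i$ is either a product of two neighbors in the chain or a function of one coordinate with zero derivative at $0$. So a zero-respecting method uncovers the chain one coordinate at a time. It can cross an odd link only while visiting $I_1$, and an even link only while visiting $I_2$. It therefore crosses at most two links per cycle. After $n\lfloor sM/4\rfloor=\Omega(n\chi_kL\Delta/\epsilon^2)$ visits its output still has $x_{M+1}=0$, and \eqref{barrier} applies.
\end{proof}

\begin{remark}
For a prescribed order, take $k=\lfloor n/2\rfloor$, and let $I_1$ and $I_2$ be its first and last $k$ indices. The leading IG term $n\sqrt\kappa L\Delta\epsilon^{-2}$ of Corollary \ref{cor} is then optimal among dimension-free bounds for zero-respecting methods, even under the individual smoothness of \cite{jiang}. For SO, take $\alpha=5^{-k}$ and $\chi_kL\Delta/\epsilon^2\le d\le k$. Then $D=\tO(k)$, and in the accuracy range of Theorem \ref{lower} the two theorems agree up to logarithms. Theorem \ref{lower} does not show that the factors $\sqrt d$ and $d^{1/4}$ are needed at constant failure probability, and we claim no optimality for fixed $d$.
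\end{remark}

\section{Conclusion}\label{concl}
For NC-SC finite sums, a single shuffle recovers the rate of sampling with replacement up to a factor of at most $\sqrt d$ and logarithms. As the fraction of excluded orders shrinks to zero, the leading cost rises to order $n\sqrt\kappa\epsilon^{-2}$, which is optimal for zero-respecting methods under a prescribed order. Both bounds improve on the $\cO(n\kappa^2\epsilon^{-2})$ guarantee of Jiang et al., under a weaker smoothness assumption. The best dependence on the dimension at constant failure probability remains open.

\end{document}
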